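# The Optimal Gap for Exploration with Linear Q Functions under Strong Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how good a policy can be learned when an adaptive adversary rewrites an $\epsilon$ fraction of the episodes, the Q function of every policy is linear in $d$ features, and no exploratory reset distribution is available. For learning without such a distribution, Zhang, Chen, Zhu and Sun (2021) obtained an optimality gap of $\tilde O(d^2\epsilon^{1/7})$ with $\epsilon$ known. We determine how far this can be improved. Let $H=1/(1-\gamma)$ and let $\sigma^2$ bound the reward variance. We first prove that every algorithm has gap $\Omega(\min\{H,\ \sigma\sqrt{d\epsilon H}+d\epsilon H\})$, however many episodes it uses. We then construct an algorithm whose gap is $O(\sigma\sqrt{d\epsilon H}+\min\{|\mathcal A|,H\}\,d\epsilon H^2)$ after polynomially many episodes, without knowledge of $\epsilon$. The dependence on $d$, $\epsilon$ and $\sigma$ is therefore optimal, with no logarithmic loss, and the $\sqrt\epsilon$ term is also optimal in $H$. The transitions need not be linear. The algorithm is sample-efficient, but we do not give an efficient implementation.

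## 1 Introduction

An agent that explores on its own gives an attacker a target: the few episodes in which it first tries a good action. Zhang et al. (2021) introduced a contamination model that allows such attacks. They showed that a filtered policy gradient method withstands them if it is given a reset distribution covering the optimal policy. Without that distribution, their Theorem 6.1 gives a gap of $\tilde O(d^2\epsilon^{1/7})$ for a variant of PC-PG (Agarwal et al., 2020). They asked whether the dependence on $d$ can be removed, and what the best possible guarantee is. Three issues stand between their theorem and an answer:

1. **The rate.** Their lower bound is $\Omega(\epsilon/(1-\gamma))$. It contains neither the dimension nor the reward variance, and its exponent is far from $1/7$.
2. **The structural assumption.** Their standing assumption is that Q functions are linear. PC-PG, however, fits its critic to rewards with an added exploration bonus. The resulting Q functions are linear in a linear MDP, but need not be under the weaker assumption.
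3. **Knowledge of the contamination level.** The hyperparameters of their exploratory algorithm depend on $\epsilon$.

This paper addresses all three. We prove that, for a fixed discount factor and with no restriction on the number of actions, the minimax gap under linear Q functions is

$$\Theta\Big(\min\big\{1,\ \sigma\sqrt{d\epsilon}+d\epsilon\big\}\Big).$$

The lower bound holds already for tabular MDPs with known transitions. For long enough horizons it holds with two actions, so dimension-free robustness is impossible without an exploration assumption.

Most of the work goes into showing that general linear Q functions are no harder. Our algorithm, Optimism with Recursive Residuals (ORR), does not build a policy cover. It turns linear dependencies among the policies it has tried into linear constraints on the optimal parameter. The constraints are normalized so that a corrupted batch has bounded total influence on them.

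## 2 Related Work

**RL with corrupted rewards and transitions.** Following Lykouris et al. (2021), regret bounds with an additive corruption term were obtained for tabular and linear MDPs (Wei et al., 2022; Jin et al., 2023), for Bellman-complete classes (Ye et al., 2023), and for classes of models (Ye et al., 2024). These results treat bounded or sub-Gaussian noise, and none covers MDPs in which only the Q functions are linear. Maity and Mitra (2025) allow heavy-tailed rewards in tabular Q-learning with an exploratory behavior policy.

**Lower bounds under corruption.** An adversary who sees the chosen action can hide a rarely played arm. This idea gives a cost linear in the dimension for linear bandits (Bogunovic et al., 2021), where it is tight (He et al., 2022; H. Liu et al., 2024). Similar bounds hold for tabular RL (Wu et al., 2021) and offline RL (Zhang et al., 2022). Our lower bound combines this idea with the rare-spike distributions used in robust mean estimation (e.g., Lugosi and Mendelson, 2021).

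**RL with linear Q functions.** With clean data and a simulator, this class is learnable with polynomially many samples (Lattimore et al., 2020; Weisz et al., 2022). The closest work to our upper bound is Weisz et al. (2023), who removed the simulator for finite-horizon MDPs. We borrow two of their ideas: functions controlled by action gaps have linear expectations, and a failure of linearity reveals a direction orthogonal to the true parameters. Lemma 4.1 is a discounted counterpart of the first idea. It needs a different proof because only stationary policies are assumed to have linear Q functions. Mhammedi (2024) and Ke et al. (2026) study computational aspects. We know of no earlier guarantee for this class under episode contamination without a coverage assumption.

**Optimism and recursive least squares.** Optimism subject to small average Bellman errors is due to Jiang et al. (2017). We use the Euclidean form of Du et al. (2021), written as a penalty in the manner of Z. Liu et al. (2023). Our normalization is that of the recursive residuals of Brown et al. (1975). Geometric weighting of past data is familiar from non-stationary bandits (Russac et al., 2019).

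## 3 Problem Definitions

We consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with a measurable state space and $A=|\mathcal A|\ge2$ actions. Write $J(\pi)=V^\pi(\mu_0)$ and $J^*=\max_\pi J(\pi)$.

**Assumption 3.1 (Linear Q function; Zhang et al., 2021).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that every stationary, possibly randomized, policy $\pi$ has $Q^\pi=\phi^\top w^\pi$ for some $w^\pi$. Each reward has mean in $[0,1]$ and variance at most $\sigma^2$.

The learner knows $\phi$, $\gamma$ and $\sigma$. Zhang et al. also assume $\|w^\pi\|_2\le W$. Our upper bound does not need this, and our lower bound holds with a small $W$.

**Remark 3.1.** If all rewards vanish, every transition kernel satisfies Assumption 3.1. A feature direction may thus lie behind a combination lock, so a learner cannot expect to cover all reachable directions.

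**Notation.** Put
$$H=\frac1{1-\gamma},\qquad \rho=\min\{A,H+1\},\qquad n=d+1 .$$
The uniform policy is $\pi_0$, and $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. For $R>0$ let
$$\mathcal B(R)=\{(v,w)\in\mathbb R\times\mathbb R^d:\ v\in[0,R],\ \phi(s,a)^\top w\in[0,R]\text{ for all }s,a\}.$$
A *hypothesis* is a vector $\theta=(v,w)\in\mathcal B(H)$. It claims that $J^*=v$ and $Q^*=\phi^\top w$. Its policy $\pi_\theta$ is greedy for $\phi^\top w$, with ties broken in a fixed order. The true hypothesis is $\theta^*$, and $\pi^*=\pi_{\theta^*}$.

### 3.1 The Contamination Model

**Definition 3.1 ($\epsilon$-contamination; Zhang et al., 2021).** The learner runs a prescribed number $K$ of episodes. Each starts from $\mu_0$ and ends when the learner chooses. The adversary knows the MDP, the algorithm and the history. After seeing any step, it may replace that step's reward and next state by arbitrary values. It may intervene in at most $\epsilon K$ episodes.

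**Theorem 3.1 (Lower bound).** Let $d\ge6$, $\sigma\ge0$ and $\epsilon\in(0,1]$, and suppose that $A\ge d$ or $H\ge2\log_Ad$. For every algorithm and every $K$, there are an MDP satisfying Assumption 3.1 with $W\le H\sqrt{1+\log_Ad}$ and an $\epsilon$-contamination adversary such that the output $\hat\pi$ satisfies
$$\mathbb E\,[J^*-J(\hat\pi)]\ \ge\ \frac1{512}\min\Big\{H,\ \sigma\sqrt{d\epsilon H}+d\epsilon H\Big\}.$$
The transitions can be revealed to the learner, and the adversary only replaces rewards by zero.

The construction has about $d/3$ arms, of which one pays. The learner must divide its episodes among the arms, so the adversary can erase an event of probability about $d\epsilon$ on the paying arm. An episode draws about $H$ rewards from its arm. The adversary can therefore hide reward spikes of probability $p\approx d\epsilon/H$, which are worth $H\sigma\sqrt p\approx\sigma\sqrt{d\epsilon H}$.

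**Remark 3.2 (No dimension-free guarantee).** Take $A=2$, $d\approx1/\epsilon$ and $H\approx2\log_2d$. Then $H$ and $W$ are polylogarithmic in $1/\epsilon$, while the gap is $\Omega(H)$. Hence no bound of the form $\mathrm{poly}(A,H,W,\sigma)\,\epsilon^c$ with $c>0$ is possible.

### 3.2 Background

We use the performance difference identity (Kakade and Langford, 2002), which holds for any bounded mean reward:
$$J(\pi)-J(\pi')=\mathbb E_\pi\sum_{h\ge0}\gamma^h\big(Q^{\pi'}(s_h,a_h)-Q^{\pi'}(s_h,\pi')\big).\tag{1}$$

For the upper bound we change coordinates using a barycentric spanner (Awerbuch and Kleinberg, 2008). We may assume that the features span $\mathbb R^d$. Choose $d$ pairs $(s^j,a^j)$ whose features have at least half the largest possible absolute determinant, and take these features as the standard basis. Cramer's rule gives $\|\phi\|_\infty\le2$. Moreover $w_j=\phi(s^j,a^j)^\top w$, so every vector in $\mathcal B(\rho H)\supseteq\mathcal B(H)$ has Euclidean norm at most
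$$D=\sqrt n\,\rho H .$$

## 4 The Linear Structure of Action Gaps

For a policy $\pi$ that generates data and a second policy $\pi'$, define
$$U^\pi(\pi')=\Big(1,\ \mathbb E_\pi\sum_{h\ge0}\gamma^h\big(\phi(s_h,a_h)-\phi(s_h,\pi')\big)\Big)\in\mathbb R^n .$$
One batch of episodes of $\pi$ estimates this vector for every $\pi'$, without importance weights.

**Lemma 4.1 (Linear structure).** Under Assumption 3.1, for every stationary $\pi'$ there is $\psi_{\pi'}\in\mathcal B(\rho H)$ such that
$$\langle U^\pi(\pi'),\theta^*\rangle=\langle U^\pi(\pi_0),\psi_{\pi'}\rangle\qquad\text{for all stationary }\pi .$$
For $\pi'=\pi^*$, both sides equal $J(\pi)$.

The learner never estimates $\psi_{\pi'}$. It uses only the following consequence:
$$\sum_ia_iU^{\pi_i}(\pi_0)=0\quad\Longrightarrow\quad\sum_ia_iU^{\pi_i}(\pi')\ \perp\ \theta^*\quad\text{for every }\pi'.\tag{2}$$

To see how (2) drives exploration, suppose all expectations are observed exactly. Choose the hypothesis $\theta=(v,w)$ with the largest $v$ that satisfies two conditions. It obeys $\langle U^{\pi_i}(\pi_\theta),\theta\rangle=J(\pi_i)$ for all earlier policies $\pi_i$, and it is orthogonal to all vectors obtained so far from (2). Run $\pi=\pi_\theta$.

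Either $U^\pi(\pi_0)$ is a new direction, or $U^\pi(\pi_0)=\sum_ic_iU^{\pi_i}(\pi_0)$. In the second case, (2) supplies the vector $z=U^\pi(\pi)-\sum_ic_iU^{\pi_i}(\pi)$. Either $z$ is a new direction, or $\langle z,\theta\rangle=0$. In the last case
$$J^*\le v=\langle U^\pi(\pi),\theta\rangle=\sum_ic_iJ(\pi_i)=J(\pi).$$
An optimal policy is thus found within $2n+1$ rounds. The next section makes this argument robust.

## 5 ORR: Optimal Robustness without a Reset Distribution

ORR plays $T$ batches of $M$ episodes of length $L$. Let $\hat U_i(\pi')$ be the average, over the observed episodes of batch $i$, of
$$u(\tau,\pi')=\Big(1,\ \sum_{h<L}\gamma^h\big(\phi(s_h,a_h)-\phi(s_h,\pi')\big)\Big).$$
The algorithm also uses a tolerance $\xi>0$.

> **Algorithm 1: Robust return estimator**
>
> 1. For each episode $j$, compute $Y_j=\sum_{h<L}\gamma^hr_h$, its projection $Y_j^\circ$ onto $[0,H]$, and $Z_j=Y_j-Y_j^\circ$.
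> 2. Write $[z]_b$ for the projection of $z$ onto $[-b,b]$. Take the largest $b\in[0,\sigma^2H/\xi]$ with $\frac1M\sum_j[Z_j]_b^2\le3\sigma^2H$.
> 3. Return $\frac1M\sum_j(Y_j^\circ+[Z_j]_b)$.

> **Algorithm 2: Optimism with Recursive Residuals (ORR)**
>
> Set $g_t=2^{t/(20n)}$ and $\Lambda_0=\Gamma_0=I_n$. For $t=1,\dots,T$:
>
> 1. Choose $\theta_t=(v_t,w_t)\in\mathcal B(H)$ maximizing $v-2\,\mathrm{Pen}_t(\theta)/g_t$ to within $\xi$, where
> $$\mathrm{Pen}_t(\theta)^2=\sum_{i<t}\big(\langle R_i(\pi_\theta),\theta\rangle-y_i\big)^2+\sum_{i<t}\langle z_i,\theta\rangle^2 .$$
> 2. Run $\pi_t=\pi_{\theta_t}$ for one batch, and compute $\hat J_t$ by Algorithm 1.
> 3. Set $R_t(\cdot)=g_t\hat U_t(\cdot)$, $x_t=R_t(\pi_0)$ and $y_t=g_t\hat J_t$.
> 4. Set $\omega_t=x_t^\top\Lambda_{t-1}^{-1}x_t$, $c_{ti}=x_t^\top\Lambda_{t-1}^{-1}x_i$ for $i<t$, and
> $$z_t=\frac{R_t(\pi_t)-\sum_{i<t}c_{ti}R_i(\pi_t)}{\sqrt{1+\omega_t}} .$$
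> 5. *Accept* round $t$ if $t>T/2$, $\omega_t\le1$ and $z_t^\top\Gamma_{t-1}^{-1}z_t\le1$.
> 6. Set $\Lambda_t=\Lambda_{t-1}+x_tx_t^\top$ and $\Gamma_t=\Gamma_{t-1}+z_tz_t^\top$.
>
> Return $\hat\pi$, which draws one accepted policy uniformly at random and follows it.

**Theorem 5.1 (Robustness of ORR).** Suppose Assumption 3.1 holds, and let $\alpha,\delta\in(0,1)$. There are hyperparameters, independent of $\epsilon$, such that under $\epsilon$-contamination, with probability at least $1-\delta$,
$$J^*-J(\hat\pi)\ \le\ \alpha+C\Big(\sigma\sqrt{d\epsilon H}+\rho\,d\epsilon H^2\Big),$$
where $C$ is an absolute constant. The algorithm runs $T=O(d\log(2dH/\alpha))$ deterministic policies and uses
$$\tilde O\big((d^4\rho^2H^4+d^3\sigma^2H)/\alpha^2\big)$$
episodes. The notation $\tilde O$ hides logarithms of $d,H,A,1+\sigma,1/\alpha$ and $1/\delta$.

**Remark 5.1 (Optimality).** Every policy has gap at most $H$. Under the hypotheses of Theorem 3.1, the two theorems thus identify the minimax gap as $\Theta(\min\{H,\sigma\sqrt{d\epsilon H}\})$, with absolute constants, whenever $\epsilon\le\sigma^2/(d\rho^2H^3)$. For all other $\epsilon$, and for $\sigma=0$, they agree up to a factor $O(\rho H)$. This factor is bounded by a function of $\gamma$ alone.

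**Remark 5.2 (Clean data).** With $\epsilon=0$, the theorem shows that discounted MDPs with linear Q functions are learnable from polynomially many episodes without a simulator. The result of Weisz et al. (2023) concerns the finite-horizon, layered case.

The proof rests on three lemmas. Let $\epsilon_i$ be the fraction of corrupted episodes in batch $i$, so that $\sum_i\epsilon_i\le\epsilon T$. Define
$$\beta_i=2\rho H^2\epsilon_i+\xi,\qquad\zeta_i=6\sigma\sqrt{H\epsilon_i}+4\beta_i .$$

**Lemma 5.1 (Accuracy of each batch).** For $L$ and $M$ as in Appendix C, with probability at least $1-\delta$ the following hold for all $i\le T$, $\theta\in\mathcal B(H)$ and $\psi\in\mathcal B(\rho H)$:
$$|\langle\hat U_i(\pi_\theta)-U^{\pi_i}(\pi_\theta),\theta^*\rangle|\le\beta_i,\qquad|\langle\hat U_i(\pi_0)-U^{\pi_i}(\pi_0),\psi\rangle|\le\beta_i,\qquad|\hat J_i-J(\pi_i)|\le\zeta_i .$$

Write $z_t=\sum_{i\le t}a_{ti}R_i(\pi_t)$, where $a_{tt}=(1+\omega_t)^{-1/2}$ and $a_{ti}=-c_{ti}a_{tt}$ for $i<t$.

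**Lemma 5.2 (Bounded influence).** For every $t$,
$$\sum_{i<t}c_{ti}^2+\Big\|x_t-\sum_{i<t}c_{ti}x_i\Big\|_2^2=\omega_t .$$
Every row and every column of the lower triangular matrix $(a_{ti})$ has Euclidean norm at most 1.

The column bound gives the optimal power of $d$. Batch $i$ is reused in every later constraint $z_t$, each time with a different error, because it is evaluated at a different policy $\pi_t$. Bounding these constraints one at a time would lose a factor $\sqrt d$. The column bound charges the batch once for all of them.

Finally, put
$$S_t=\sum_{i\le t}g_i\beta_i,\qquad N_t=\Big(\sum_{i\le t}g_i^2\zeta_i^2\Big)^{1/2},\qquad E_t=3S_t+N_t+\sqrt T\,D .$$

**Lemma 5.3 (Accepted rounds).** Suppose $T\ge40n\log_2(34\,dH^2T^2)$. Then at least $T/4$ rounds are accepted, whatever the data. On the event of Lemma 5.1, every accepted round satisfies
$$J^*-J(\pi_t)\le3E_t/g_t+\xi .$$

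Because the weights $g_t$ grow geometrically, $E_t/g_t$ depends mainly on the last $O(d)$ batches. Their corruption fractions sum to $O(d\epsilon)$ on average over $t$. This is why no logarithm multiplies $\epsilon$ in Theorem 5.1.

## 6 Discussions

Without a reset distribution, the gap $\tilde O(d^2\epsilon^{1/7})$ can be improved to order $\sigma\sqrt{d\epsilon}+d\epsilon$, and no further. Linear Q functions suffice for this rate, and $\epsilon$ need not be known. Three questions remain:

1. The term linear in $\epsilon$ has coefficient $dH$ in the lower bound and $\rho dH^2$ in the upper bound. We have not determined the correct power of the horizon for this term.
2. Step 1 of ORR is a non-convex problem. Can the same gap be attained in polynomial time?
3. Lemma 4.1 uses exact linearity. What is the optimal gap when contamination is combined with approximation error in the Q functions?

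# Appendices

## Table of Contents

- Appendix A proves Theorem 3.1.
- Appendix B proves Lemma 4.1.
- Appendix C proves Lemma 5.1.
- Appendix D proves Lemmas 5.2 and 5.3 and Theorem 5.1.

## A Proof of the Lower Bound

**Proof of Theorem 3.1.** Put $N=\lfloor d/3\rfloor$, so that $N\ge\max\{2,d/4\}$. Let $k\ge0$ be the least integer with $A^{k+1}\ge N$. Then $A^k<N$. Either $k=0$, or $\gamma^k\ge1-k/H\ge1/2$ by hypothesis.

*Transitions.* Take a complete $A$-ary tree of depth $k$, in which actions move deterministically to children. Designate $N$ of the state-action pairs at depth $k$ as *arms*. The other pairs at that depth lead to an absorbing sink.

Arm $i$ leads to a loop state $\ell_i$ with probability $\gamma$, and to the sink otherwise. Every action at $\ell_i$ behaves like arm $i$. An episode starts at the root with probability $q_0$, and at the sink otherwise.

*Rewards.* In the MDP $\mathcal M_I$, arm $I$ and the actions at $\ell_I$ pay $b$ with probability $p$ and zero otherwise, independently of the transitions. All other rewards are zero. With $q=\min\{1,N\epsilon/4\}$, we use two settings:

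- (a) $q_0=1$, $p=q/H$ and $b=\min\{\sigma/\sqrt p,\ 1/p\}$.
- (b) $q_0=q$ and $p=b=1$.

In both settings, the mean rewards lie in $[0,1]$ and the variances are at most $\sigma^2$.

*Features.* Use one coordinate for each arm and one for each non-root tree node. This requires at most $N+2A^k\le d$ coordinates. Arm $i$ and the actions at $\ell_i$ have feature $e_i$. An action leading to a tree node $c$ has feature $\gamma e_c$. All other features vanish.

Then $Q^\pi=\phi^\top w^\pi$, where $w^\pi_i=\mathbb 1\{i=I\}\,bp/(1-\gamma^2)$ and $w^\pi_c=V^\pi(c)$. At most $k+1$ entries are nonzero and each is at most $H$, which gives the bound on $W$.

The value of a policy is $J^*$ times its probability of choosing arm $I$ from the root, where
$$J^*=\frac{q_0\gamma^k\,bp}{1-\gamma^2}\ge\frac{q_0\,bp\,H}4 .$$

*The adversary.* It replaces every nonzero reward by zero, in the first $\lfloor\epsilon K\rfloor$ episodes that contain one.

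Consider a *null run* of the algorithm, in which all rewards are zero. Independently, draw $I$ uniformly, and mark each step with probability $p$. Let $Z$ count the episodes with a marked step at arm $I$ or at $\ell_I$.

An episode uses at most one arm, and it spends at most $H$ steps in expectation on that arm and its loop. In setting (a), it therefore contributes to $Z$ with probability at most $pH/N=q/N$. In setting (b), it contributes with probability at most $q_0/N=q/N$. Hence $\mathbb EZ\le\epsilon K/4$ and $\Pr(Z>\epsilon K)\le1/4$.

Couple the contaminated run on $\mathcal M_I$ to the null run by using the marks as the reward spikes. When $Z\le\epsilon K$, the two runs have the same observations and output. The null output is independent of $I$, so it chooses arm $I$ with probability at most $1/N\le1/2$. Thus $\mathbb E\,J(\hat\pi)\le\frac34J^*$ on average over $I$, and some $I$ has expected gap at least $J^*/4$.

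*The value of $J^*$.* Setting (a) gives $J^*\ge\frac14\min\{H,\sigma\sqrt{qH}\}$, and setting (b) gives $J^*\ge qH/4$. If $q=1$, setting (b) proves the theorem. Otherwise $q\ge d\epsilon/16$, and the better setting has
$$J^*\ge\tfrac1{64}\min\big\{H,\max\{\sigma\sqrt{d\epsilon H},\,d\epsilon H\}\big\}\ge\tfrac1{128}\min\big\{H,\ \sigma\sqrt{d\epsilon H}+d\epsilon H\big\}.\qquad\blacksquare$$

## B Proofs for Section 4

Let $\mathcal L=\{\phi^\top w:w\in\mathbb R^d\}$. For a bounded measurable $g:\mathcal S\to\mathbb R$, define
$$(G_\pi g)(s,a)=\mathbb E\Big[\sum_{h\ge1}\gamma^hg(s_h)\ \Big|\ s_0=s,\ a_0=a,\ \pi\text{ thereafter}\Big].$$
Applying (1) from the next state gives, for stationary policies $\pi$ and $\tilde\pi$,
$$Q^{\tilde\pi}-Q^\pi=G_\pi\big[Q^{\tilde\pi}(\cdot,\tilde\pi)-Q^{\tilde\pi}(\cdot,\pi)\big].\tag{3}$$
Define the gap function $f_{\pi'}(s)=V^*(s)-Q^*(s,\pi')\in[0,H]$.

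**Lemma B.1.** For every stationary $\pi'$, we have $G_{\pi_0}f_{\pi'}\in\mathcal L$.

**Proof.** For a stationary $\pi$, put $\Delta^\pi=Q^\pi(\cdot,\pi^*)-Q^\pi(\cdot,\pi')$. In particular, $\Delta^{\pi^*}=f_{\pi'}$.

*Step 1: $G_\pi[\mathbb 1_E\Delta^\pi]\in\mathcal L$ for all $\pi$ and all measurable $E\subseteq\mathcal S$.* For $\lambda\in(0,1]$, apply (3) to $\tilde\pi=\pi+\lambda\mathbb 1_E(\pi'-\pi)$ and divide by $\lambda$. By Assumption 3.1,
$$G_\pi\big[\mathbb 1_E\big(Q^{\tilde\pi}(\cdot,\pi')-Q^{\tilde\pi}(\cdot,\pi)\big)\big]\in\mathcal L .$$
As $\lambda\downarrow0$, $Q^{\tilde\pi}\to Q^\pi$ uniformly. Since $\mathcal L$ is finite-dimensional, the same membership holds with $Q^\pi$ in place of $Q^{\tilde\pi}$. Repeat the argument with $\pi^*$ in place of $\pi'$, and subtract.

*Step 2: interpolation between $\pi_0$ and $\pi^*$.* Let $\pi^\eta=(1-\eta)\pi_0+\eta\pi^*$. Its transition operator is affine in $\eta$. For complex $\eta$, its norm on bounded functions is at most $|\eta|+|1-\eta|$. The Neumann series for $Q^{\pi^\eta}$ therefore converges locally uniformly on the convex domain $\gamma(|\eta|+|1-\eta|)<1$, which contains $[0,1]$.

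It follows that $\eta\mapsto\Delta^{\pi^\eta}(s)$ is analytic on this domain for every $s$. If $f_{\pi'}(s)\ne0$, this function is nonzero at $\eta=1$. Its zeros are then isolated, so it is nonzero for all sufficiently small $\eta>0$. The indicators of the sets
$$F_\eta=\{s:\ f_{\pi'}(s)\ne0,\ \Delta^{\pi^\eta}(s)=0\}$$
thus tend to zero pointwise as $\eta\downarrow0$.

*Step 3: passage to the limit.* Fix $(s,a)$. Define a finite signed measure $m_\eta$ on $\mathcal S$ by
$$\int g\,dm_\eta=(G_{\pi^\eta}g)(s,a)-\sum_{j=1}^d\phi_j(s,a)\,(G_{\pi^\eta}g)(s^j,a^j).$$
The right side vanishes whenever $G_{\pi^\eta}g\in\mathcal L$. By Step 1, $\int_E\Delta^{\pi^\eta}dm_\eta=0$ for every $E$, so $|m_\eta|(\{\Delta^{\pi^\eta}\ne0\})=0$.

Also $\|G_{\pi^\eta}g-G_{\pi_0}g\|_\infty\le2\eta H^2\|g\|_\infty$, so $m_\eta\to m_0$ in total variation. Dominated convergence now gives
$$|m_0|(\{f_{\pi'}\ne0\})\le|m_0|(F_\eta)+|m_0-m_\eta|(\mathcal S)\longrightarrow0 .$$
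Hence $\int f_{\pi'}\,dm_0=0$. This says that $(G_{\pi_0}f_{\pi'})(s,a)=\sum_j\phi_j(s,a)(G_{\pi_0}f_{\pi'})(s^j,a^j)$, and $(s,a)$ was arbitrary. $\blacksquare$

**Proof of Lemma 4.1.** Write $f=f_{\pi'}$. By (1),
$$\langle U^\pi(\pi'),\theta^*\rangle=J^*+\mathbb E_\pi\sum_h\gamma^h\big(Q^*(s_h,a_h)-V^*(s_h)+f(s_h)\big)=J(\pi)+\mathbb E_\pi\sum_h\gamma^hf(s_h).$$
This is the value $\tilde J(\pi)$ for the reward $r(s,a)+f(s)$. It equals $J(\pi)$ when $\pi'=\pi^*$.

By Lemma B.1, $Q^{\pi_0}+G_{\pi_0}f=\phi^\top w$ for some $w$. The Q function of $\pi_0$ for the modified reward is $f(s)+\phi(s,a)^\top w$. The term $f(s)$ cancels in (1), so
$$\tilde J(\pi)=\langle U^\pi(\pi_0),\psi_{\pi'}\rangle\qquad\text{with}\qquad\psi_{\pi'}=(\tilde J(\pi_0),w).$$

It remains to bound $\psi_{\pi'}$. The modified mean reward lies in $[0,H+1]$, so $\tilde J(\pi_0)$ and $\phi^\top w$ lie in $[0,(H+1)H]$. Furthermore $f\le Af_{\pi_0}$, and (3) gives $G_{\pi_0}f_{\pi_0}=Q^*-Q^{\pi_0}$. Hence
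$$\phi^\top w\le Q^{\pi_0}+A(Q^*-Q^{\pi_0})\le AH .$$
In the same way, $\tilde J(\pi_0)\le J(\pi_0)+A(J^*-J(\pi_0))\le AH$. $\blacksquare$

## C Properties of the Batch Estimates

Take $\xi\le1$ and $L=\lceil H\log(2\rho H^2/\xi)\rceil$, so that $\gamma^L\rho H^2\le\xi/2$. For a sufficiently large absolute constant $C_1$, let $M$ be the least positive integer satisfying
$$M\ge C_1\xi^{-2}\Big[\rho^2H^4\big(d\log(MLA)+\log(2T/\delta)\big)+\sigma^2H\log(2T/\delta)\Big].$$

**Proof of Lemma 5.1.** Couple each episode with the *clean* trajectory that would have occurred without intervention. Given the earlier batches, $\pi_i$ is fixed and the $M$ clean trajectories of batch $i$ are independent and identically distributed. The observed batch differs from them in at most $\epsilon_iM$ episodes.

Each concentration event below concerns only clean trajectories. For $C_1$ large, their failure probabilities sum to at most $\delta/T$ per batch.

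*First inequality.* The function $\tau\mapsto\langle u(\tau,\pi_\theta),\theta^*\rangle-J^*$ takes values in $[-H^2,H^2]$. On $M$ trajectories, its dependence on $\theta=(v,w)$ is determined by the signs of at most $m=MLA^2$ linear forms $(\phi(s,a)-\phi(s,a'))^\top w$. These forms have at most $\sum_{k\le d}2^k\binom mk\le(2m+1)^d$ sign patterns, counting zeros.

Symmetrization, Massart's finite class lemma and the bounded differences inequality bound the deviation of the clean average, uniformly in $\theta$, by
$$O\Big(H^2\sqrt{\big(d\log(MLA)+\log(2T/\delta)\big)/M}\Big)\le\xi/2 .$$
Truncation at step $L$ adds at most $\xi/2$, and corruption adds at most $2H^2\epsilon_i$.

*Second inequality.* The first coordinate of $\hat U_i$ is exact. The remaining error is linear in the vector $w$, where $\psi=(v,w)$. The ball $\{w:\sup|\phi^\top w|\le\rho H\}$ has a net of size $5^d$ at half its radius, in its own norm.

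Hoeffding's inequality on this net bounds the clean deviation, uniformly over the ball, by $O(\rho H^2\sqrt{(d+\log(2T/\delta))/M})\le\xi/2$. For $\psi\in\mathcal B(\rho H)$, truncation adds at most $\xi/2$ and corruption adds at most $2\rho H^2\epsilon_i$.

*Third inequality.* Put $\nu^2=\sigma^2H$ and $\bar b=\nu^2/\xi$. A clean return $Y$ is the sum of two terms. The discounted sum of mean rewards lies in $[0,H]$. The discounted sum of reward noise is a martingale with second moment at most $\sigma^2/(1-\gamma^2)\le\nu^2$. Hence $\mathbb EZ^2\le\nu^2$.

By Hoeffding's inequality, the observed average of the $Y_j^\circ$ is within $\xi+H\epsilon_i$ of $\mathbb EY^\circ$. Also $|\mathbb EY-J(\pi_i)|\le\xi$. If $\nu=0$, then $b=0$ and $Z=0$ almost surely, and we are done.

Otherwise, let $Z_j'$ be the clean value of $Z_j$, projected onto $[-\bar b,\bar b]$. Then $|\mathbb EZ-\mathbb EZ'|\le\nu^2/\bar b=\xi$. Bernstein's inequality gives
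$$\Big|\frac1M\sum_jZ_j'-\mathbb EZ'\Big|\le\xi,\qquad\frac1M\sum_j(Z_j')^2\le2\nu^2 .$$
On this event, the level $\min\{\bar b,\nu/\sqrt{\epsilon_i}\}$ is feasible in Algorithm 1, so the chosen $b$ is at least this large.

Let $\mathcal C$ be the set of corrupted episodes. For the observed values $Z_j$,
$$\Big|\frac1M\sum_j\big([Z_j]_b-Z_j'\big)\Big|\le\frac1M\sum_{j\in\mathcal C}\big|[Z_j]_b\big|+\frac1M\sum_{j\in\mathcal C}|Z_j'|+\frac1M\sum_{j\notin\mathcal C}\big|[Z_j']_b-Z_j'\big| .$$
By Cauchy–Schwarz, the first two terms are at most $\nu\sqrt{3\epsilon_i}$ and $\nu\sqrt{2\epsilon_i}$. The third is zero if $b=\bar b$, and is otherwise at most $2\nu^2/b\le2\nu\sqrt{\epsilon_i}$. In total,
$$|\hat J_i-J(\pi_i)|\le6\nu\sqrt{\epsilon_i}+H\epsilon_i+4\xi\le\zeta_i.\qquad\blacksquare$$

## D Proofs for Section 5

**Proof of Lemma 5.2.** Put $p_t=x_t-\sum_{i<t}c_{ti}x_i$. Since $\sum_{i<t}x_ix_i^\top=\Lambda_{t-1}-I$, we have $p_t=\Lambda_{t-1}^{-1}x_t$ and
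$$\sum_{i<t}c_{ti}^2=p_t^\top(\Lambda_{t-1}-I)p_t=\omega_t-\|p_t\|_2^2 .$$
This is the stated identity, and it implies the row bound.

For the columns, the Sherman–Morrison formula gives, for $t>i$,
$$a_{ti}^2=\frac{(x_i^\top\Lambda_{t-1}^{-1}x_t)^2}{1+\omega_t}=x_i^\top\big(\Lambda_{t-1}^{-1}-\Lambda_t^{-1}\big)x_i .$$
The sum over $t$ telescopes, so
$$\sum_{t\ge i}a_{ti}^2\le\frac1{1+\omega_i}+x_i^\top\Lambda_i^{-1}x_i=\frac1{1+\omega_i}+\frac{\omega_i}{1+\omega_i}=1.\qquad\blacksquare$$

**Proof of Lemma 5.3.**

*Step 1: many rounds are accepted.* Every trajectory, corrupted or not, satisfies $\|u(\tau,\pi')\|_2^2\le17dH^2$. By the row bound, both $\|x_t\|_2^2$ and $\|z_t\|_2^2$ are at most $17dH^2Tg_T^2$. Hence both $\log_2\det\Lambda_T$ and $\log_2\det\Gamma_T$ are at most
$$n\log_2\big(34dH^2T^2g_T^2\big)\le\frac T{40}+\frac T{10}=\frac T8 .$$
A round with $\omega_t>1$ at least doubles $\det\Lambda$. A round with $z_t^\top\Gamma_{t-1}^{-1}z_t>1$ at least doubles $\det\Gamma$. So at most $T/4$ rounds fail either test, and at least $T/4$ of the rounds $t>T/2$ are accepted.

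*Step 2: the true hypothesis has a small penalty.* We show that $\mathrm{Pen}_t(\theta^*)\le E_t$. Lemmas 4.1 and 5.1 give $|\langle R_i(\pi^*),\theta^*\rangle-y_i|\le g_i(\beta_i+\zeta_i)$. The first sum in the penalty therefore has square root at most $S_t+N_t$.

The same lemmas give, for $i\le k$,
$$\langle R_i(\pi_k),\theta^*\rangle=\langle x_i,\psi_{\pi_k}\rangle+e_{ki},\qquad|e_{ki}|\le2g_i\beta_i .$$
Consequently
$$\langle z_k,\theta^*\rangle=\frac{\langle p_k,\psi_{\pi_k}\rangle}{\sqrt{1+\omega_k}}+\sum_{i\le k}a_{ki}e_{ki}.$$
The first term has absolute value at most $D$, because $\|p_k\|_2^2\le\omega_k$. By Minkowski's inequality and the column bound,
$$\Big(\sum_{k<t}\langle z_k,\theta^*\rangle^2\Big)^{1/2}\le\sqrt T D+\sum_{i<t}2g_i\beta_i\Big(\sum_{k\ge i}a_{ki}^2\Big)^{1/2}\le\sqrt TD+2S_t .$$
Thus $\mathrm{Pen}_t(\theta^*)\le E_t$. By the choice of $\theta_t$,
$$g_tv_t-2\,\mathrm{Pen}_t(\theta_t)\ge g_tJ^*-2E_t-g_t\xi.\tag{4}$$

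*Step 3: an accepted policy attains its penalized value.* Let $t$ be accepted. Then $\sum_{i<t}c_{ti}^2\le1$ and $\|p_t\|_2\le1$.

In batch $t$, the learner plays the deterministic policy $\pi_t$ at every state it is shown. Thus $\hat U_t(\pi_t)=(1,0,\dots,0)$, even under corruption. The definition of $z_t$ then gives
$$g_tv_t=\sum_{i<t}c_{ti}y_i+\sum_{i<t}c_{ti}\big(\langle R_i(\pi_t),\theta_t\rangle-y_i\big)+\sqrt{1+\omega_t}\,\langle z_t,\theta_t\rangle.\tag{5}$$

Let $P_1^2$ and $P_2^2$ be the two sums in $\mathrm{Pen}_t(\theta_t)^2$. The second term of (5) is at most $P_1$. For the third,
$$|\langle z_t,\theta_t\rangle|\le\|z_t\|_{\Gamma_{t-1}^{-1}}\|\theta_t\|_{\Gamma_{t-1}}\le P_2+D .$$
These two terms together are at most $P_1+\sqrt2(P_2+D)\le2\,\mathrm{Pen}_t(\theta_t)+\sqrt2D$.

For the first term of (5), Lemmas 4.1 and 5.1 give $|\langle x_i,\psi_{\pi^*}\rangle-g_iJ(\pi_i)|\le g_i\beta_i$ for every $i$. Therefore
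$$\begin{aligned}\sum_{i<t}c_{ti}y_i&\le\sum_{i<t}c_{ti}g_iJ(\pi_i)+N_t\\&\le\langle x_t-p_t,\psi_{\pi^*}\rangle+\sum_{i<t}g_i\beta_i+N_t\\&\le g_tJ(\pi_t)+S_t+N_t+D .\end{aligned}$$
Since $\sqrt T\ge1+\sqrt2$, we obtain
$$g_tv_t-2\,\mathrm{Pen}_t(\theta_t)\le g_tJ(\pi_t)+E_t .$$
Combining this with (4) proves the lemma. $\blacksquare$

**Proof of Theorem 5.1.** Set $\xi=\alpha/(7000n)$ and $T=\lceil C_2n\log(2nH/\alpha)\rceil$. For a sufficiently large absolute constant $C_2$, the hypothesis of Lemma 5.3 holds and
$$3\sqrt TD\,2^{-T/(40n)}\le\alpha/2 .$$
Choose $L$ and $M$ as in Appendix C. These parameters do not depend on $\epsilon$, and $K=TM$ has the stated order.

Work on the event of Lemma 5.1. At least $T/4$ rounds are accepted, and each has $g_t\ge2^{T/(40n)}$. Averaging Lemma 5.3 over them gives
$$J^*-J(\hat\pi)\le\xi+\frac\alpha2+\frac{12}T\sum_{t=1}^T\frac{3S_t+N_t}{g_t}.$$
By the definition of $\zeta_i$,
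$$N_t\le4S_t+6\sigma\sqrt H\Big(\sum_{i\le t}g_i^2\epsilon_i\Big)^{1/2}.$$

For every $i$ we have $\sum_{t\ge i}g_i/g_t\le(1-2^{-1/(20n)})^{-1}\le40n$. Using $\sum_i\epsilon_i\le\epsilon T$, and Jensen's inequality for the second bound, we get
$$\frac1T\sum_t\frac{S_t}{g_t}\le40n(2\rho H^2\epsilon+\xi),\qquad\frac1T\sum_t\Big(\sum_{i\le t}\frac{g_i^2}{g_t^2}\epsilon_i\Big)^{1/2}\le\sqrt{40n\epsilon}.$$
It follows that
$$J^*-J(\hat\pi)\le\frac\alpha2+(1+3360n)\xi+72\,\sigma\sqrt{40\,n\epsilon H}+6720\,\rho\,n\epsilon H^2 .$$
The second term is at most $\alpha/2$, and $n\le2d$. $\blacksquare$
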